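# SHARP PARAMETER CONDITIONS FOR AN EXTRAGRADIENT ALGORITHM FOR VARIATIONAL INEQUALITIES AND FIXED POINTS OF LIPSCHITZ PSEUDOCONTRACTIONS

Claude

*Autonomous unpublished manuscript*

*We study an algorithm of Yao, Postolache and Yao in Hilbert spaces. It combines a Tseng step, a viscosity step with vanishing nonsummable weights, and an Ishikawa step with weights $\beta_n,\delta_n$ for an $L$-Lipschitz pseudocontraction, $L>1$. We ask which weights give strong convergence for all admissible operators and all line-search constants. For constant $\beta,\delta$ we find the exact region, boundary included. It is strictly larger than the classical triangle $\beta\le\delta<1/(1+\sqrt{1+L^2})$. For variable weights that satisfy a regularity assumption and do not tend to one of two exceptional points, we prove a necessary and sufficient condition, which admits weights independent of $L$. With suitable vanishing weights, the same algorithm converges when the pseudocontraction is only uniformly continuous.*

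**Keywords:** Extragradient algorithm, Ishikawa iteration, variational inequality, pseudocontraction, necessary and sufficient condition.

**MSC2020:** 47H10, 47J25, 65J15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $\mathrm{proj}_C$ is the metric projection onto it. For $A\colon C\to H$, we write $VI(C,A)$ for the solution set of the problem

$$\text{find } x\in C \text{ with } \langle Ax,q-x\rangle\ge0\quad\forall q\in C. \tag{1}$$

We look for solutions of (1) that are also fixed points of an operator $S\colon C\to C$. The customary hypotheses are:

(i) $A$ is monotone and Lipschitz;

(ii) $S$ is an $L$-Lipschitz pseudocontraction, $L>1$;

(iii) $\Omega:=VI(C,A)\cap\mathrm{Fix}(S)\neq\emptyset$.

Problem (1) alone can be solved by the extragradient method of Korpelevich [14], or by Tseng's variant [17]

$$y_n=\mathrm{proj}_C[x_n-\eta_nAx_n],\qquad x_{n+1}=\mathrm{proj}_C[y_n-\eta_n(Ay_n-Ax_n)], \tag{2}$$

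where $\eta_n$ may be found by backtracking. For the fixed point problem alone, Mann's iteration can fail [6], and the usual remedy is Ishikawa's iteration [12]

$$x_{n+1}=(1-\beta_n)x_n+\beta_nS[(1-\delta_n)x_n+\delta_nSx_n]. \tag{3}$$

Ishikawa's estimate shows that (3) decreases the distance to fixed points when

$$0<\beta_n\le\delta_n<\delta_L:=\frac1{1+\sqrt{1+L^2}}. \tag{4}$$

This has become the standard restriction; see, e.g., [4, 22, 24].

Yao, Postolache and Yao [23] joined (2) and (3) by a viscosity step of Marino–Xu type [15]. The result is Algorithm 3.1 below. The viscosity step uses weights $\alpha_n$, a constant $\gamma>0$, a $\rho$-contraction $f$, and a bounded linear operator $B$ that is strongly positive with coefficient $\xi$. Their Theorem 3.1 asserts strong convergence to $x^*=\mathrm{proj}_\Omega(I-B+\gamma f)x^*$ under (i)–(iii) and

(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

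(C2) $0<\vartheta<\beta_n<\delta_n<\delta_L$;

(C3) $\rho<\min\{\xi/\gamma,1\}$.

**Remark 1.1.** The proof in [23] uses $\liminf\beta_n(\delta_n-\beta_n)>0$, which does not follow from (C2). Remark 3.2 shows that some extra assumption is needed, and that $\limsup\beta_n<\delta_L$ is enough.

Later papers on common solutions treat pseudomonotone operators and add inertia and adaptive step sizes [13, 18]. Recent work gives parameter-free and regularized methods with rates for a single monotone problem [5, 16] and for hierarchical problems [1]. Over-relaxation of (2) is studied in [2]. To our knowledge, it has not been determined which Ishikawa weights are really admissible.

The purpose of this paper is to answer that question for the algorithm of [23], without changing the algorithm. Call the weights *$L$-universal* if they give $x_n\to x^*$ for all admissible operators, starting points and line-search constants. The answer depends on the functions

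$$\begin{aligned}\varphi(\beta,\delta)&=2\beta\delta-\beta^2(1+2\delta+L^2\delta^2),\\ \psi(\beta,\delta)&=2\beta\delta\,(1-(L+1)\delta)-\beta^2(1-L\delta)^2,\qquad \chi=\min\{\varphi,\psi\}.\end{aligned} \tag{5}$$

We write $\varphi_n,\psi_n,\chi_n$ for their values at $(\beta_n,\delta_n)$. Under (C1) we prove the following.

- The condition $\chi_n/\alpha_n\to+\infty$ is always sufficient (Theorem 3.1). Here $A$ need only be uniformly continuous on bounded sets, and a standard class of pseudomonotone operators is allowed.
- If $\alpha_{n+1}/\alpha_n\to1$, constant weights $\beta,\delta$ are $L$-universal exactly when $\delta<1/(L+1)$ and $\beta\le\beta^*(\delta)$, where
$$\beta^*(\delta)=\begin{cases}\dfrac{2\delta}{1+2\delta+L^2\delta^2},&0<\delta\le\delta_L,\\[2ex] \dfrac{2\delta(1-(L+1)\delta)}{(1-L\delta)^2},&\delta_L<\delta<\dfrac1{L+1}.\end{cases} \tag{6}$$
If every sequence satisfying (C1) is allowed, exactly the boundary arc $\beta=\beta^*(\delta)$, $\delta\le\delta_L$, must be removed (Corollary 3.1).
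- For regular weights (Definition 3.1) whose limit is neither $(\delta_L,\delta_L)$ nor $(0,1/(L+1))$, Theorem 3.2 gives a necessary and sufficient condition.
- With suitable vanishing weights, uniform continuity of $S$ suffices (Theorem 3.3).

## 2. Preliminaries

An operator $A$ is called

(i) monotone if $\langle Au-Av,u-v\rangle\ge0$, and $\sigma$-strongly monotone ($\sigma>0$) if this product is at least $\sigma\|u-v\|^2$;

(ii) pseudomonotone if $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge0$.

In both cases $u,v$ range over its domain. An operator $S\colon C\to C$ is pseudocontractive if $F:=I-S$ is monotone.

The projection satisfies

$$\langle x-\mathrm{proj}_C[x],\,q-\mathrm{proj}_C[x]\rangle\le0\qquad(x\in H,\ q\in C). \tag{7}$$

For $x\in C$ and $d\in H$, the quotient $\|x-\mathrm{proj}_C[x-\eta d]\|/\eta$ is nonincreasing in $\eta>0$ [10].

If $F$ is monotone and $u_1,\dots,u_N\in C$, then summing the monotonicity inequality over all pairs gives, for every $p\in H$,

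$$\Big\langle\frac1N\sum_iFu_i,\ \frac1N\sum_iu_i-p\Big\rangle\le\frac1N\sum_i\langle Fu_i,u_i-p\rangle. \tag{8}$$

We put $\ell=L+1$. Expanding (5) yields

$$\varphi-\psi=2\ell\beta\delta(\delta-\beta),\qquad \psi=\beta\delta(1-2\delta-L^2\delta^2)+\beta(\delta-\beta)(1-L\delta)^2. \tag{9}$$

The positive root of $1-2\delta-L^2\delta^2$ is $\delta_L$. Weak convergence is denoted by $\rightharpoonup$.

**Lemma 2.1** (Minty's lemma; see [9]). *If $A\colon C\to H$ is continuous and pseudomonotone, then $VI(C,A)=\{p\in C:\langle Aq,q-p\rangle\ge0\ \forall q\in C\}$. In particular, this set is closed and convex.*

Testing (1) with $q=Sx$ shows that $\mathrm{Fix}(S)=VI(C,F)$. So Lemma 2.1 also describes the fixed points of a continuous pseudocontraction. In particular, $u_k\rightharpoonup p$ and $Fu_k\to0$ imply $p\in\mathrm{Fix}(S)$.

**Lemma 2.2** ([20]). *Let $V_n\ge0$ satisfy $V_{n+1}\le(1-t_n)V_n+t_nb_n+c_n$ for large $n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup b_n\le0$ and $\sum|c_n|<\infty$. Then $V_n\to0$.*

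## 3. Main results

We work under the following assumptions, which are weaker than those of [23].

**(D1)** $A$ is uniformly continuous on bounded sets. Either $A\colon C\to H$ is monotone, or $A\colon H\to H$ is pseudomonotone and $\|A(\cdot)\|$ is weakly sequentially lower semicontinuous.

**(D2)** $S\colon C\to C$ is an $L$-Lipschitz pseudocontraction, $L>1$, and $\Omega\ne\emptyset$.

**(D3)** $B,f\colon C\to H$ are Lipschitz, $\gamma>0$, and $\Phi:=B-\gamma f$ is $\sigma$-strongly monotone.

Assumption (D3) is the one used in hybrid steepest descent [21]. Under (C3) it holds with $\sigma=\xi-\gamma\rho$. Since $\Omega$ is closed and convex, $VI(\Omega,\Phi)$ consists of one point $x^*$, and $x^*=\mathrm{proj}_\Omega(I-B+\gamma f)x^*$.

**Algorithm 3.1** ([23]). *Fix $\alpha_n,\beta_n,\delta_n\in(0,1)$, $\mu>0$ and $\lambda,\tau\in(0,1)$.*

**Step 1.** *Choose $x_0\in C$ and put $n=0$.*

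**Step 2.** *Take the largest $\eta_n\in\{\mu,\mu\lambda,\mu\lambda^2,\dots\}$ for which*

$$y_n=\mathrm{proj}_C[x_n-\eta_nAx_n]\quad\text{satisfies}\quad\eta_n\|Ax_n-Ay_n\|\le\tau\|x_n-y_n\|, \tag{10}$$

*and put*

$$z_n=\mathrm{proj}_C[y_n-\eta_n(Ay_n-Ax_n)]. \tag{11}$$

**Step 3.** *Put*

$$u_n=\mathrm{proj}_C[\alpha_n\gamma f(x_n)+(I-\alpha_nB)z_n], \tag{12}$$

$$x_{n+1}=(1-\beta_n)u_n+\beta_nS[(1-\delta_n)u_n+\delta_nSu_n]. \tag{13}$$

*Increase $n$ by one and go to Step 2.*

The weights $(\alpha_n,\beta_n,\delta_n)$ are **$L$-universal** if $x_n\to x^*$ for all $H$, $C$ and operators satisfying (D1)–(D3), and for all $x_0,\mu,\lambda,\tau$.

We write $r_n=\|x_n-y_n\|$. The first lemma collects known arguments from [17, 19].

**Lemma 3.1.** *Assume* (D1). *Then $\eta_n$ is well defined, and:*

(i) *$\|z_n-x_n\|\le2r_n$, and $\|z_n-p\|^2\le\|x_n-p\|^2-(1-\tau^2)r_n^2$ for $p\in VI(C,A)$;*

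(ii) *if $x_n\rightharpoonup\hat x$ and $r_n\to0$ along some sequence of indices, then $\hat x\in VI(C,A)$.*

*Proof.* If $x_n\in VI(C,A)$, the first trial is accepted. Otherwise, as the trial step $\eta$ decreases to $0$, the trial point $y$ satisfies $\|Ax_n-Ay\|\to0$, while $\|x_n-y\|/\eta$ stays bounded away from $0$. So the search ends.

(i) Put $d=\eta_n(Ay_n-Ax_n)$. Then $\|z_n-y_n\|\le\|d\|\le\tau r_n$, which gives the first claim. By (7) and Lemma 2.1, $\langle x_n-y_n+d,y_n-p\rangle\ge0$. The second claim follows from

$$\|z_n-p\|^2\le\|y_n-d-p\|^2=\|x_n-p\|^2-r_n^2+\|d\|^2-2\langle x_n-y_n+d,y_n-p\rangle.$$

(ii) Let $\eta_n'=\min\{\mu,\eta_n/\lambda\}$ and $y_n'=\mathrm{proj}_C[x_n-\eta_n'Ax_n]$. Then $\|x_n-y_n'\|\le r_n/\lambda\to0$, so $Ax_n-Ay_n'\to0$. Also $\|x_n-y_n'\|/\eta_n'\to0$, because either $\eta_n'=\mu$ or $\eta_n'$ was rejected in (10). By (7),

$$\liminf\langle Ay_n',q-y_n'\rangle\ge0\qquad(q\in C).$$

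If $A$ is monotone, this gives $\langle Aq,q-\hat x\rangle\ge0$.

In the pseudomonotone case we may assume $A\hat x\neq0$, so that $\liminf\|Ay_n'\|>0$. Moving $q$ in the direction $Ay_n'$, we find $q_n\to q$ with $\langle Ay_n',q_n-y_n'\rangle\ge0$. Hence $\langle Aq_n,q_n-y_n'\rangle\ge0$, and again $\langle Aq,q-\hat x\rangle\ge0$. In both cases Lemma 2.1 applies. □

The next lemma replaces the usual estimate for the Ishikawa step [23, Lemma 2.1].

**Lemma 3.2.** *Assume* (D2). *For $\beta,\delta\in(0,1)$, $u\in C$ and $p\in\mathrm{Fix}(S)$, put*

$$a=Fu,\quad v=u-\delta a,\quad b=Fv,\quad g=u-Sv=\delta a+b,\quad u^+=u-\beta g,$$

$$P=\delta\langle a,u-p\rangle+\langle b,v-p\rangle,\qquad Q=2\beta\delta\langle a,b\rangle-\beta^2\|g\|^2.$$

*Both terms of $P$ are nonnegative, and*

$$\|u^+-p\|^2=\|u-p\|^2-2\beta P-Q. \tag{14}$$

*Moreover, there is $s\in[0,\ell]$ such that*

$$Q\ge[\psi(\beta,\delta)+2\beta\delta(\delta-\beta)s]\,\|a\|^2\ge\chi(\beta,\delta)\|a\|^2 \tag{15}$$

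*and, if $\beta\le\delta\le1/\ell$,*

$$\|Fu^+\|^2\le[1-\beta+(\ell+2)s]\,\|a\|^2. \tag{16}$$

*Proof.* The signs follow from the monotonicity of $F$. Identity (14) follows from $\langle g,u-p\rangle=P+\delta\langle a,b\rangle$.

Put $e=(Su-Sv)/\delta$. Then $g=a+\delta e$ and $b=(1-\delta)a+\delta e$. By (D2), $\|e\|\le L\|a\|$ and $\langle a,e\rangle\le\|a\|^2$. Hence $\langle a,e\rangle=(s-L)\|a\|^2$ for some $s\in[0,\ell]$. Now

$$Q=\beta\big(2\delta(1-\delta)-\beta\big)\|a\|^2+2\beta\delta(\delta-\beta)\langle a,e\rangle-\beta^2\delta^2\|e\|^2.$$

Using $\|e\|\le L\|a\|$ gives the first inequality in (15). The bracket there is affine in $s$. It equals $\psi$ at $s=0$ and, by (9), $\varphi$ at $s=\ell$. This gives the second inequality.

Let $\beta\le\delta\le1/\ell$ and $k=1-L\delta$, so that $k\ge1/\ell\ge\delta$. Then

$$\|g\|^2\le(k^2+2\delta s)\|a\|^2\le(k+s)^2\|a\|^2,$$

$$\|u^+-v\|=\|(\delta-\beta)a-\beta\delta e\|\le(\delta-\beta k)\|a\|.$$

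Since $Fu^+=(1-\beta)g+Sv-Su^+$, we obtain

$$\|Fu^+\|\le[(1-\beta)(k+s)+L(\delta-\beta k)]\|a\|\le(1-\ell\beta k+s)\|a\|\le(1-\beta+s)\|a\|.$$

Squaring and using $s\le\ell$ gives (16). □

We now prove convergence. Case (a) is the basic one. Cases (b) and (c) treat the critical situations in which $\chi_n$ may be zero or slightly negative.

**Theorem 3.1.** *Assume* (D1)–(D3), (C1) *and one of the following:*

(a) *$\chi_n/\alpha_n\to+\infty$;*

(b) *$\alpha_n=o(\beta_n^2)$, $\liminf\chi_n/\beta_n^2\ge0$, $\liminf(\delta_n-\beta_n)>0$, and $\beta_{n+1}/\beta_n=1+o(\beta_n)$;*

(c) *$\alpha_n=o(\beta_n^2)$, $\liminf\chi_n/\alpha_n\ge0$, $\{\delta_n\}$ converges, and both $\alpha_{n+1}/\alpha_n$ and $\beta_{n+1}/\beta_n$ are $1+o(\beta_n)$.*

*Then the iterates of Algorithm 3.1 converge strongly to $x^*$.*

*Proof.* Let $a_n,v_n,b_n,g_n,P_n,Q_n,s_n$ be the quantities of Lemma 3.2 for $u=u_n$ and $p=x^*$. Put

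$$E_n=\|x_n-x^*\|^2,\qquad h_n=\langle\Phi x^*,x^*-x_n\rangle,\qquad\theta=(1-\tau^2)/2.$$

The letter $K$ denotes constants independent of $n$, and $n$ is always large.

*Step 1: the Tseng and viscosity steps.* Let $d_n=Bz_n-\gamma f(x_n)$, so that $u_n=\mathrm{proj}_C[z_n-\alpha_nd_n]$. By Lemma 3.1(i), $\|d_n\|\le K(1+\sqrt{E_n})$, and

$$\begin{aligned}\langle d_n,z_n-x^*\rangle&=\langle\Phi x_n,x_n-x^*\rangle+\langle Bz_n-Bx_n,x_n-x^*\rangle+\langle d_n,z_n-x_n\rangle\\&\ge\sigma E_n-h_n-Kr_n(1+\sqrt{E_n}).\end{aligned}$$

Expand $\|z_n-\alpha_nd_n-x^*\|^2$, and use Lemma 3.1(i) and Young's inequality. This gives

$$\|u_n-x^*\|^2\le(1-2\sigma\alpha_n)E_n+2\alpha_nh_n-\theta r_n^2+K\alpha_n^2(1+E_n). \tag{17}$$

We also have

$$\|u_n-x_n\|^2\le8r_n^2+K\alpha_n^2(1+E_n),\qquad\|a_n\|^2\le K(1+E_n). \tag{18}$$

*Step 2: a descent inequality.* We find $V_n\in[E_n,2E_n]$ and $D_n\ge0$ such that

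$$V_{n+1}\le V_n-2\sigma\alpha_nE_n+2\alpha_nh_n-D_n+o(\alpha_n)(1+E_n). \tag{19}$$

In case (a), take $V_n=E_n$ and $D_n=\theta r_n^2+\chi_n\|a_n\|^2$. In case (c), take $V_n=E_n$ and $D_n=\theta r_n^2+2\beta_nP_n$. In both cases (19) follows from (14), (15), (17) and (18).

In case (b) we add the squared residual to the energy. Its decrease also plays a central role in the extragradient analysis of [11]. Choose $\Delta>0$ with $\delta_n-\beta_n\ge\Delta$. Then $\chi_n=\psi_n$ by (9). For $\delta\in[1/\ell,1]$ and $\beta\in(0,1)$,

$$\psi(\beta,\delta)/\beta^2\le-2\delta(\ell\delta-1)-(1-L\delta)^2,$$

and the right side has a negative maximum on $[1/\ell,1]$. Hence $\delta_n<1/\ell$, and (16) applies.

Fix $c>0$ with $(\ell+2)c\le2\Delta^2$ and $64c\ell^2\le\theta$, and put

$$V_n=E_n+c\beta_{n-1}\|Fx_n\|^2\in[E_n,2E_n].$$

When (14)–(16) are combined, the coefficient of $s_n$ is nonpositive. Therefore

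$$V_{n+1}\le\|u_n-x^*\|^2+c\beta_n\|a_n\|^2-(\psi_n+c\beta_n^2)\|a_n\|^2.$$

Next, $\|Fx_n\|^2\ge\|a_n\|^2-2\ell\|a_n\|\|u_n-x_n\|$. By Young's inequality,

$$c\beta_n\|a_n\|^2-c\beta_{n-1}\|Fx_n\|^2\le\Big[c(\beta_n-\beta_{n-1})+\frac c4\beta_{n-1}^2\Big]\|a_n\|^2+\frac\theta{16}\|u_n-x_n\|^2.$$

By (b), the bracket is at most $c\beta_n^2/2$, and $\psi_n\ge-c\beta_n^2/4$. Together with (17) and (18), this proves (19) with $D_n=\frac\theta2r_n^2+\frac c4\beta_n^2\|a_n\|^2$.

In all cases $2h_n\le\sigma E_n/2+K$, so (19) gives $V_{n+1}\le(1-\sigma\alpha_n/2)V_n+K\alpha_n$. Thus $\{x_n\}$ is bounded, and so are $\{u_n\},\{v_n\},\{a_n\},\{b_n\}$ and $\{g_n\}$. Consequently,

$$V_{n+1}\le(1-\sigma\alpha_n)V_n+2\alpha_nh_n-D_n+o(\alpha_n). \tag{20}$$

*Step 3: cases* (a) *and* (b). As in [23], by Lemma 2.2 it suffices to prove $\limsup(2h_n-D_n/\alpha_n)\le0$. Suppose that $2h_n-D_n/\alpha_n\ge\varepsilon>0$ along a subsequence, on which we may assume $x_n\rightharpoonup\hat x$.

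Along it $D_n=O(\alpha_n)$, so $r_n\to0$, $Fu_n\to0$ and $u_n-x_n\to0$. Lemmas 2.1 and 3.1 give $\hat x\in\Omega$. Hence $h_n\to\langle\Phi x^*,x^*-\hat x\rangle\le0$, which contradicts $2h_n\ge\varepsilon$.

*Step 4: case* (c). Now $D_n$ does not control $\|Fu_n\|$, so we average over long blocks of indices. Blocks were used for a related purpose by Bruck [3]. Put

$$\varepsilon_m=\sup_{n\ge m}\frac{\alpha_n+|\ln(\alpha_{n+1}/\alpha_n)|+|\ln(\beta_{n+1}/\beta_n)|}{\beta_n}.$$

Then $\varepsilon_m\to0$ and $\sum\beta_n=\infty$. Split the indices into consecutive blocks $I_j=[n_j,n_{j+1})$, each as short as possible subject to $\sum_{I_j}\beta_n\ge\varepsilon_{n_j}^{-1/2}$. Then $\sum_{I_j}\beta_n\to\infty$ and $\varepsilon_{n_j}\sum_{I_j}\beta_n\to0$. It follows that $\Lambda_j:=\sum_{I_j}\alpha_n\to0$, and that $\alpha_n/\alpha_{n_j}\to1$ and $\beta_n/\beta_{n_j}\to1$ uniformly for $n\in I_j$.

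A bar denotes the arithmetic mean over $I_j$. Iterating (20) over $I_j$ multiplies each inhomogeneous term by a factor in $[1-\sigma\Lambda_j,1]$. Hence

$$E_{n_{j+1}}\le\Big(1-\frac{\sigma\Lambda_j}2\Big)E_{n_j}+\Lambda_j\Big[2\bar h_j-\frac1{2\Lambda_j}\sum_{I_j}D_n+o(1)\Big]. \tag{21}$$

Also $E_n\le E_{n_j}+K\Lambda_j$ on $I_j$, and $\sum_j\Lambda_j=\infty$. By Lemma 2.2, it suffices to show that the bracket in (21) has nonpositive upper limit.

Suppose that it is at least $\varepsilon>0$ along a subsequence, on which we may assume $\bar x_j\rightharpoonup\hat x$. Along it $\sum_{I_j}D_n=O(\Lambda_j)$. Therefore

$$\bar r_j=O(\sqrt{\alpha_{n_j}})=o(\beta_{n_j}),\qquad\bar P_j=O(\alpha_{n_j}/\beta_{n_j})\to0.$$

By (18), the mean of $\|u_n-x_n\|$ is $o(\beta_{n_j})$. Dividing the identity

$$\sum_{I_j}\beta_ng_n=x_{n_j}-x_{n_{j+1}}+\sum_{I_j}(u_n-x_n)$$

by $|I_j|\beta_{n_j}\to\infty$, we get $\bar g_j\to0$.

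Let $\delta=\lim\delta_n$. Then $\bar b_j=-\delta\bar a_j+o(1)$ and $\bar u_j-\bar v_j=\delta\bar a_j+o(1)$. By (8),

$$\delta^2\|\bar a_j\|^2=\delta\langle\bar a_j,\bar u_j-x^*\rangle+\langle\bar b_j,\bar v_j-x^*\rangle+o(1)\le\bar P_j+o(1)\to0.$$

Thus $\bar b_j\to0$ and $\bar v_j\rightharpoonup\hat x$. For $q\in C$, averaging the inequality $\langle Fq,v_n-q\rangle\le\langle b_n,v_n-q\rangle$ gives

$$\langle Fq,\bar v_j-q\rangle\le\bar P_j+\langle\bar b_j,x^*-q\rangle\to0.$$

So $\hat x\in\mathrm{Fix}(S)$ by Lemma 2.1.

Suppose that $\hat x\notin VI(C,A)$. Choose $w\in H$ and $t\in\mathbb R$ with $\langle w,\hat x\rangle>t>\sup_{VI(C,A)}\langle w,\cdot\rangle$. By Lemma 3.1(ii) and boundedness, $\langle w,x_n\rangle\le t$ whenever $r_n$ is below some positive threshold. Hence $\langle w,x_n\rangle\le t+Kr_n$ for all $n$. Averaging gives $\langle w,\hat x\rangle\le t$, a contradiction.

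Therefore $\hat x\in\Omega$ and $\lim\bar h_j\le0$, contrary to the choice of the subsequence. □

We turn to necessity. In every example below, $C=H$ has dimension two or three, $A$ is linear and monotone, $B$ is a positive multiple of $I$, $f$ is constant, $\gamma=1$ and $\Omega=\{0\}$. So the examples also satisfy the assumptions of [23] on the operators.

**Proposition 3.1.** *Under* (C1), *the weights are not $L$-universal in any of the following cases:*

(i) *$\limsup\varphi_n/\alpha_n<0$;*

(ii) *$\displaystyle\liminf_{N\to\infty}\ \sum_{n\le N}\beta_n(\beta_n+\delta_n)\Big/\sum_{n\le N}\alpha_n<\infty$;*

(iii) *$(\beta_n,\delta_n)\to(\beta,\delta)$, where $0\le\beta<\delta$ and $2\delta(1-\ell\delta)<\beta(1-L\delta)^2$.*

*In addition:*

(iv) *if $\sum|\varphi_n|<\infty$, then there is a sequence $\{\alpha_n\}$ satisfying* (C1) *for which the weights are not $L$-universal.*

*Proof.* For (i), (ii) and (iv), take $H=\mathbb C$ as a real plane and $Sx=(1-i\omega)x$ with $\omega=\sqrt{L^2-1}$. This is an $L$-Lipschitz pseudocontraction with $\mathrm{Fix}(S)=\{0\}$. Step (13) reads

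$$x_{n+1}=R_nu_n,\qquad R_n=1-\beta_n\delta_n\omega^2-i\omega\beta_n(1+\delta_n)\ne0,\qquad|R_n|^2=1-\omega^2\varphi_n. \tag{22}$$

(i) Let $\varphi_n\le-c\alpha_n$ for large $n$, with $c>0$. Take $A=0$, $f=0$, $x_0=1$ and $B=\varepsilon I$, where $0<\varepsilon<\min\{1,c\omega^2/2\}$. Then $x_n\ne0$ for all $n$, and eventually

$$|x_{n+1}|^2\ge(1+c\omega^2\alpha_n)(1-\varepsilon\alpha_n)^2|x_n|^2\ge|x_n|^2.$$

(ii) Take $Ax=(\tau/\mu)\operatorname{Re}x$, $B=I$ and $f\equiv i$. Write $x_n=p_n+it_n$. Then $\eta_n=\mu$ and $z_n=\zeta p_n+it_n$, where $\zeta=1-\tau+\tau^2\in(0,1)$.

Suppose that $x_n\to0$. Then $u_n\to0$, and (22) gives

$$|p_{n+1}|\le\zeta|p_n|+o(\beta_n),\qquad t_{n+1}-t_n=\alpha_n(1+o(1))+o(\beta_n\delta_n)+O(\beta_n|p_n|).$$

Put $\Sigma_N=\sum_{n\le N}\alpha_n$, and let $N\to\infty$ along a sequence on which the quotient in (ii) is bounded. Summing $p_{n+1}^2\le\zeta p_n^2+o(\beta_n^2)$ gives $\sum_{n\le N}p_n^2=o(\Sigma_N)$. By the Cauchy–Schwarz inequality, $\sum_{n\le N}\beta_n|p_n|=o(\Sigma_N)$. Hence $t_{N+1}=(1+o(1))\Sigma_N\to\infty$, a contradiction.

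(iv) Take $A=0$, $B=I$ and $f\equiv1$. Put $\Pi_n=R_0\cdots R_{n-1}$. By (22), $|\Pi_n|$ has a finite positive limit, so $1/\Pi_{n_j}\to w\ne0$ along some subsequence. Set $\alpha_{n_j}=1/(j+2)$, and $\alpha_n=2^{-n-1}$ at all other indices. Then (C1) holds, and

$$\frac{x_{n+1}}{\Pi_{n+1}}=(1-\alpha_n)\frac{x_n}{\Pi_n}+\frac{\alpha_n}{\Pi_n}.$$

Lemma 2.2 gives $x_n/\Pi_n\to w$, so $x_n\not\to0$. A related failure caused by irregular regularization weights is known in continuous time [8].

(iii) By (ii), we may assume that $\sum_{n\le N}\alpha_n=o(\sum_{n\le N}\beta_n)$.

*Choice of constants.* Choose $k\in(1,\ell)$ such that, with $c=1+\delta-k\delta$ and $m=\beta kc$,

$$c>0,\qquad0\le m<1,\qquad2\delta(1-k\delta)<\beta c^2.$$

If $\delta\le1/\ell$, any $k$ slightly below $\ell$ will do. If $\delta>1/\ell$, any $k$ slightly above $1/\delta$ will do. Then choose $\tau\in(0,1)$ so that $\nu=\tau^2/(1+\tau^2)$ satisfies

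$$\nu\beta c^2-\delta(1-k\delta)>0. \tag{23}$$

*The operators.* Let $H=\mathbb C\times\mathbb R$. For a point $(z,t)$ write $p=\operatorname{Re}z$. For $0<\varrho\le\varepsilon\le1$ define

$$\Gamma(p,t)=\max_{|y|\le\varepsilon}(2yp-y^2t),\qquad F(z,t)=k\big(p+\varrho t,\ -\Gamma(p,t)-\varrho p\big),\qquad S=I-F.$$

To see that $F$ is monotone, take two points with $t\ge t'$, and let $y$ attain the maximum at $(p,t)$. Then $\Gamma(p,t)-\Gamma(p',t')\le2y(p-p')-y^2(t-t')$, and so

$$\langle F(z,t)-F(z',t'),(z-z',t-t')\rangle\ge k\big(p-p'-y(t-t')\big)^2\ge0.$$

The linear map $(z,t)\mapsto(z-kp,t)$ has norm $\max\{k-1,1\}<L$. It differs from $S$ by a $4k\varepsilon$-Lipschitz map. We fix $\varepsilon$ so small that $S$ is $L$-Lipschitz. On the cone $t>0$, $|p|\le\varepsilon t$, we have $\Gamma=p^2/t$, and hence

$$F(z,t)=k(p+\varrho t)\,(1,-p/t). \tag{24}$$

Take $A(z,t)=(i\tau z/\mu,0)$, $B=I$, $f=0$ and $x_0=(0,1)$. Then $\Omega=\{0\}$ and $\eta_n=\mu$. The Tseng step is $(z,t)\mapsto(\zeta z,t)$, where $\zeta=1-\tau^2-i\tau$ and $|\zeta|<1$.

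*One iteration.* Suppose that $u_n=t_n(\varrho w_n,1)$ with $t_n>0$ and $|w_n|\le R$. Put

$$X_n=1+\operatorname{Re}w_n,\qquad c_n=1+\delta_n-k\delta_n,\qquad m_n=\beta_nkc_n.$$

If $\varrho$ is small in terms of $k,R,\varepsilon$, then $u_n$ and $v_n=u_n-\delta_nFu_n$ lie in the cone. With $Y_n=(1-k\delta_n)X_n$, formula (24) gives

$$Fu_n=t_nk\varrho\,\big(X_n,\ -\varrho X_n(X_n-1)\big),$$

$$Fv_n=t_nk\varrho\,\big(Y_n+O(\varrho^2),\ -\varrho Y_n(Y_n-1)+O(\varrho^3)\big).$$

The implied constants depend only on $k$ and $R$. Since $x_{n+1}=u_n-\beta_n(\delta_nFu_n+Fv_n)$, it follows that $u_{n+1}=t_{n+1}(\varrho w_{n+1},1)$ with

$$\begin{aligned}w_{n+1}&=\zeta(w_n-m_nX_n)+O(\varrho^2),\\ t_{n+1}&=(1-\alpha_{n+1})\big[1+\beta_n\varrho^2\big(G_n(X_n)+O(\varrho^2)\big)\big]t_n>0,\end{aligned} \tag{25}$$

where $G_n(X)=kc_nX(X-1)-k^2\delta_n(1-k\delta_n)X^2$.

*The whole orbit.* Define $\hat w_0=0$ and $\hat w_{n+1}=\zeta(\hat w_n-m_n(1+\operatorname{Re}\hat w_n))$. For large $n$ we have $m_n\in[0,2]$, and then the map in this recursion is a $|\zeta|$-contraction. Since $m_n\to m$, the sequence $\hat w_n$ converges to the solution $w$ of

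$$w=\zeta(w-mX),\qquad X=1+\operatorname{Re}w.$$

As $\operatorname{Re}\frac{-\zeta}{1-\zeta}=\nu$, we have $X-1=\nu mX$. So $X>0$, and by (23),

$$G:=\lim G_n(X)=k^2X^2\big[\nu\beta c^2-\delta(1-k\delta)\big]>0.$$

Take $R=1+\sup|\hat w_n|$, which does not depend on $\varrho$. As long as $|w_n|\le R$,

$$|w_{n+1}-\hat w_{n+1}|\le|\zeta|\max\{1,|1-m_n|\}\,|w_n-\hat w_n|+O(\varrho^2).$$

The factor on the right equals $|\zeta|$ for all but finitely many $n$, and $w_0=0$. By induction, for small $\varrho$ we have $|w_n-\hat w_n|\le K\varrho^2\le1$ for all $n$, with $K$ independent of $\varrho$. Thus (25) holds for every $n$.

Fix $\varrho$ small enough. Then for large $n$,

$$t_{n+1}\ge(1-\alpha_{n+1})(1+\beta_n\varrho^2G/2)\,t_n.$$

Since $\sum_{n\le N}\alpha_n=o(\sum_{n\le N}\beta_n)$, we conclude that $t_n\to\infty$. So $\{x_n\}$ is unbounded. □

**Remark 3.1.** The constant $\tau$ had to be chosen only in case (iii) with $\delta\le1/\ell$. There $\delta>\delta_L$, by the second identity in (9) with the factor $\beta$ cancelled. In all other cases the examples work for any prescribed $\mu,\lambda,\tau$.

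**Remark 3.2.** Under (C2) and $\limsup\beta_n<\delta_L$, formula (9) gives $\liminf\chi_n>0$. So Theorem 3.1(a) contains what is proved in [23]. On the other hand, the weights $\beta_n=\delta_L(1-2^{-n-2})$ and $\delta_n=\delta_L(1-2^{-n-3})$ satisfy (C2) and $\sum|\varphi_n|<\infty$. By Proposition 3.1(iv), conditions (C1)–(C3) alone do not guarantee convergence.

The sufficient conditions and the counterexamples match for the following class of weights.

**Definition 3.1.** Weights satisfying (C1) are *regular* if

- both $\alpha_{n+1}/\alpha_n$ and $\beta_{n+1}/\beta_n$ are $1+O(\sqrt{\alpha_n})$, and
- the sequences $\beta_n$, $\delta_n$, $\varphi_n/\alpha_n$, $\psi_n/\alpha_n$ and $\beta_n^2/\alpha_n$ have limits in $[-\infty,+\infty]$.

**Theorem 3.2.** *Let the weights be regular, and suppose that $(\beta,\delta)=\lim(\beta_n,\delta_n)$ is neither $(\delta_L,\delta_L)$ nor $(0,1/(L+1))$. Then they are $L$-universal if and only if one of the following holds:*

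(K1) *$\chi_n/\alpha_n\to+\infty$;*

(K2) *$\alpha_n=o(\beta_n^2)$, $\chi_n=o(\beta_n^2)$ and $\lim\varphi_n/\alpha_n\ge0$.*

*Proof.* We first note that if $\beta=0$ and $\delta<1/\ell$, then there is $c>0$ such that

$$\chi_n=\psi_n\ge c\beta_n\delta_n\quad\text{for all large }n\text{ with }\delta_n\ge\beta_n. \tag{26}$$

This follows from (5) when $\delta>0$, and from (9) when $\delta=0$.

*Sufficiency.* Condition (K1) is case (a) of Theorem 3.1. Assume (K2). Then $\sqrt{\alpha_n}=o(\beta_n)$, so regularity gives the ratio conditions in cases (b) and (c).

- If $\delta>\beta$, case (b) applies.
- If $\delta<\beta$, then eventually $\chi_n=\varphi_n$, and case (c) applies.
- If $\delta=\beta$, then $0=\chi(\beta,\beta)=\beta^2(1-2\beta-L^2\beta^2)$. As $\beta\ne\delta_L$, we get $\beta=\delta=0$. By (26) and $\chi_n=o(\beta_n^2)$, eventually $\delta_n<\beta_n$. So $\chi_n=\varphi_n$, and case (c) applies.

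*Necessity.* Suppose that (K1) and (K2) both fail. By Proposition 3.1(i), we may assume $\lim\varphi_n/\alpha_n\ge0$. Then for some $M$ and all large $n$,

$$\varphi_n\ge-\alpha_n,\qquad\chi_n\le M\alpha_n. \tag{27}$$

Let $\beta>0$. Then $\varphi(\beta,\delta)\ge0\ge\chi(\beta,\delta)$, and the failure of (K2) means that $\chi(\beta,\delta)\ne0$. Thus $\psi(\beta,\delta)<0\le\varphi(\beta,\delta)$. By (9), $\delta>\beta$, and Proposition 3.1(iii) applies. It also applies if $\beta=0$ and $\delta>1/\ell$.

It remains to consider $\beta=0$ and $\delta<1/\ell$. By (26) and (27), $\beta_n^2\le\beta_n\delta_n=O(\alpha_n)$ on the indices with $\delta_n\ge\beta_n$. If $\beta_n^2/\alpha_n\to\infty$, there are only finitely many such indices. Then $\chi_n=\varphi_n=O(\alpha_n)=o(\beta_n^2)$, which gives (K2), a contradiction. Hence $\beta_n^2=O(\alpha_n)$. It follows that $\beta_n(\beta_n+\delta_n)=O(\alpha_n)$ on all indices, and Proposition 3.1(ii) applies. □

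For constant Ishikawa weights no point has to be excluded.

**Corollary 3.1.** *Let $\beta_n\equiv\beta$ and $\delta_n\equiv\delta$ lie in $(0,1)$, and let $\beta^*$ be given by* (6).

(i) *Let $\{\alpha_n\}$ satisfy* (C1) *and $\alpha_{n+1}/\alpha_n\to1$. The weights are $L$-universal if and only if $\delta<1/(L+1)$ and $\beta\le\beta^*(\delta)$.*

(ii) *The weights are $L$-universal for every $\{\alpha_n\}$ satisfying* (C1) *if and only if either $\delta\le\delta_L$ and $\beta<\beta^*(\delta)$, or $\delta_L<\delta<1/(L+1)$ and $\beta\le\beta^*(\delta)$.*

*Proof.* By (9), if $\delta\le\delta_L$ then $\varphi\ge0$ implies $\psi\ge0$. If $\delta>\delta_L$, then $\psi\ge0$ implies $\beta<\delta<1/\ell$ and $\varphi>0$. So the region in (i) is $\{\chi\ge0\}$, and the region in (ii) is $\{\varphi>0,\ \psi\ge0\}$.

If $\varphi<0$, Proposition 3.1(i) applies. If $\psi<0\le\varphi$, Proposition 3.1(iii) applies. Together with Theorem 3.1(c), this proves (i).

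For (ii), use in addition Theorem 3.1(a) when $\chi>0$, Theorem 3.1(b) when $\varphi>0=\psi$, and Proposition 3.1(iv) when $\varphi=0$. □

**Corollary 3.2.** *Let*

$$\alpha_n=a(n+1)^{-p},\qquad\beta_n=b(n+1)^{-q},\qquad\delta_n=d(n+1)^{-r},$$

*where $a,b,d\in(0,1)$, $0<p\le1$, $q,r\ge0$ and $q+r>0$. If $r=0$, assume $d\ne1/(L+1)$. These weights are $L$-universal exactly in the following cases:*

(i) *$r=0<q<p$ and $d<1/(L+1)$;*

(ii) *$0<r<q$ and $q+r<p$;*

(iii) *$r=q>0$, $b<2d$ and $2q<p$;*

(iv) *$r=q>0$, $b=2d$ and $2q<p<3q$.*

*Proof.* The weights are regular, and their limit is not exceptional, so Theorem 3.2 applies.

If $r>q$, then $\chi_n\sim-\beta_n^2$, and both (K1) and (K2) fail. If $r<q$, then $\chi_n\sim2(1-\ell\lim\delta_n)\beta_n\delta_n$. So (K2) fails, and (K1) is equivalent to (i) or (ii).

If $r=q$, then $\chi_n/\beta_n^2\to2d/b-1$. For $b\ne2d$, (K2) fails and (K1) is equivalent to (iii). For $b=2d$ we have $\chi_n=\varphi_n\sim-\beta_n^3$. So (K1) fails, and (K2) is equivalent to (iv). □

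**Remark 3.3.** Cases (ii)–(iv) do not involve $L$. For example, $\alpha_n=1/(2(n+1))$ and $\beta_n=\delta_n=\frac12(n+1)^{-1/3}$ work for every Lipschitz pseudocontraction, so no constant of the problem has to be known. For the fixed point problem alone, regularized schemes converge without the inner evaluation of $S$ [3, 7]. For the common problem, by contrast, no power weights with $\delta_n=o(\beta_n)$ are $L$-universal.

Finally, vanishing weights allow us to drop the Lipschitz condition on $S$.

**Theorem 3.3.** *Assume* (D1), (D3) *and* (C1). *Let $S\colon C\to C$ be a uniformly continuous pseudocontraction with $\Omega\ne\emptyset$, and put $\varpi(t)=\sup\{\|Su-Sv\|:u,v\in C,\ \|u-v\|\le t\}$. If*

$$\beta_n\le\delta_n\to0,\qquad\alpha_n=o(\beta_n\delta_n),\qquad\beta_n\delta_n\varpi(\delta_n)^2=o(\alpha_n),$$

*then the iterates of Algorithm 3.1 converge strongly to $x^*$.*

*Proof.* Since $C$ is convex, $\varpi$ is finite and $\varpi(st)\le(1+s)\varpi(t)$. Hence (18) remains valid. Relations (14) and (17) did not use the Lipschitz constant of $S$.

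From $\beta_n\le\delta_n$ and $g_n-a_n=Su_n-Sv_n$ we obtain Ishikawa's estimate [12]

$$Q_n\ge\beta_n\delta_n\big[(1-2\delta_n)\|a_n\|^2-\|Su_n-Sv_n\|^2\big].$$

Here $\|Su_n-Sv_n\|\le(1+\|a_n\|)\varpi(\delta_n)$. So for large $n$,

$$Q_n\ge\tfrac12\beta_n\delta_n\|a_n\|^2-o(\alpha_n)(1+E_n).$$

Thus (19) holds with $V_n=E_n$ and $D_n=\theta r_n^2+\frac12\beta_n\delta_n\|a_n\|^2$. Boundedness, (20) and Step 3 of the proof of Theorem 3.1 now follow as before. □

Such weights exist for every uniformly continuous $S$: let $\beta_n=\delta_n$ tend to $0$ slowly enough, and put $\alpha_n=\delta_n^2\min\{1,\varpi(\delta_n)+\delta_n\}$. The single choice $\alpha_n=1/(n+2)$, $\beta_n=\delta_n=\sqrt{\ln(n+2)/(n+2)}$ works whenever $\varpi(t)=o(|\ln t|^{-1/2})$ as $t\to0$. In particular, it works for every Hölder exponent.

## 4. Conclusion

For the algorithm of [23] under (C1), we determined exactly which constant Ishikawa weights give strong convergence for all admissible operators and all line-search constants. We did the same for regular variable weights whose limit is neither $(\delta_L,\delta_L)$ nor $(0,1/(L+1))$. Suitable vanishing weights remove the need to know $L$, and they allow uniformly continuous pseudocontractions.

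For irregular weights, and for variable weights tending to the two exceptional points, we have sufficient conditions and obstructions but no full characterization. We also leave open the exact region for a single fixed $\tau$ in the strip $\delta_L<\delta\le1/(L+1)$.
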